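\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{A Nearly Minimax Non-Local Filter for Collage Images\\ under Poisson Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the removal of Poisson noise from images which are self-similar but need not be smooth. An image with $n$ pixels is called a collage if it is arbitrary along a connected seam and every region cut out by the seam is copied, without circular references, from another place. For seams of at most $P\ge\sqrt n$ pixels and intensities anywhere in $[0,n]$, we construct a randomized non-local filter whose total normalized square error, and hence whose squared Hellinger error, is at most $n^{o(1)}P$ in expectation. The filter runs in polynomial time and knows neither the seam nor $P$. For $10\sqrt n\le P\le n$ this is the minimax risk up to the factor $n^{o(1)}$. We also prove an oracle inequality in square loss for arbitrary images with a known intensity bound. Linear filters and ideal shrinkage in a fixed basis are shown to be inconsistent already when $P=n^{1/2+\epsilon}$.

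\medskip\noindent\textbf{Keywords:} Non-Local Means, Poisson noise, self-similarity, ``Oracle'' estimator, minimax risk
\end{abstract}

\section{Introduction}

In astronomy, microscopy and night vision, an image is often formed from a small number of photons. The count at a pixel is then a Poisson variable whose variance equals the unknown intensity. A single scene may contain bright sources together with regions where most pixels receive no photon at all.

One family of methods stabilizes the variance and then applies a Gaussian denoiser; see Anscombe (1948 \cite{An}) and M\"akitalo and Foi (2011 \cite{MF}). Another works with the counts directly. Multiscale likelihood methods, such as those of Kolaczyk and Nowak (2004 \cite{KN}) and Willett and Nowak (2007 \cite{WN}), are nearly minimax for piecewise smooth intensities. Patch methods descend from the Non-Local Means Filter of Buades, Coll and Morel (2005 \cite{BCM}). Poisson versions were given by Deledalle, Tupin and Denis (2010 \cite{DTD}), by Jin, Grama and Liu (2013 \cite{JGL}), and recently by Duhme et al.\ (2026 \cite{BMND}).

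Patch methods are motivated by repetition, but their rates are mostly proved under smoothness. Jin, Grama and Liu subtract the noise variance from the patch distance. For a version of their filter with split pixels, they obtain the rate $n^{-2\beta/(2\beta+2)}$ under a H\"older condition, where a local average does equally well. Maleki, Narayan and Baraniuk (2012 \cite{MNB}) show that Non-Local Means is suboptimal for images with smooth edges. The closest work to ours is that of Arias-Castro, Salmon and Willett (2012 \cite{ASW}), who treat, under Gaussian noise, one pattern repeated on a square lattice. Ostrovsky et al.\ (2016 \cite{OHJN}) treat signals close to a shift-invariant subspace. General repetitions can be exploited by searching for a short description of the image, as in Donoho (2002 \cite{Do}), but the number of descriptions is exponential. We know of no efficient filter that has been proved nearly minimax when the shapes, positions and nesting of the repeated regions are all unknown.

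In this paper we give such a filter. We model the image as a \emph{collage}: it is arbitrary along a connected seam of at most $P$ pixels, and each region cut out by the seam is a copy of another part of the collage. An ``Oracle'' which knows all the copies has total Hellinger risk at most $P$, and no estimator has a smaller order of risk in the worst case. Our main result is that, for $P\ge\sqrt n$ and intensities in $[0,n]$, a polynomial-time filter attains
\[
\E\sum_x\frac{(\widehat f(x)-f(x))^2}{\widehat f(x)}\le e^{c\sqrt{\ln n}}\,P .
\]
Up to the factor $n^{o(1)}$, one photon per seam pixel is therefore enough, however unevenly the light is distributed.

The construction rests on two ideas, which we first describe informally. The first uses the geometry of the plane. A collage has about $P/k$ different patches of side $k$, up to small shifts. The squared distance between two such patches can be estimated with an error of $\sqrt{k^2}=k$ times the noise variance. The product of these two numbers is $P$ at every scale. We therefore merge large patches first, cut the merged stacks into smaller patches, and repeat.

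The second idea deals with the signal-dependent variance. Bright pixels hide the differences between faint ones, and a pixel can be bright in this sense while showing no photon. The same effect raises the cost of comparing two unknown distributions on $m$ points from $\sqrt m$ to $m^{2/3}$ samples (Chan et al., 2014 \cite{CDVV}). We therefore learn the image from the brightest level downwards and mask what has been learned. The masks contain errors and are not themselves self-similar. The main step of the proof shows that these errors contract from one level to the next.

Several ingredients come from earlier work. Collages are a planar form of the macro schemes of Storer and Szymanski (1982 \cite{SS}), and resemble the quilted textures of Efros and Freeman (2001 \cite{EF}). Tracing a patch back to a seam is the argument behind the string attractors of Kempa and Prezza (2018 \cite{KP}). For noiseless data, replacing blocks by pointers from coarse to fine scales is the block tree \cite{BT,BT2}. Stacks of patches appear in BM3D \cite{BM3D}, overlapping exemplars in epitomes \cite{JFK}, and a preliminary estimate in the Poisson patch distance of \cite{DTD}. We also use the median of independent estimates \cite{NY} and the greedy argument of \cite{NWF}.

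Section \ref{s:oracle} introduces collages and the ``Oracle'' estimator. Section \ref{s:filter} constructs the filter and states its convergence theorems. Section \ref{s:comp} discusses its cost and compares it with classical filters. The proofs are collected in Section \ref{s:proofs}.

\section{The ``Oracle'' estimator}\label{s:oracle}

\subsection{Some notations}

Let $N\ge4$, $n=N^2$ and $\I=\{1,\dots,N\}^2$. An image is a function from $\I$ to $[0,\infty)$, extended by zero to $\Z^2$. We observe independent Poisson variables $Y(x)$ with means $f(x)$, $x\in\I$. Throughout the paper we assume that
\[
0\le f(x)\le n .
\]
Let $\U_k=\{u\in\Z^2:\|u\|_\infty\le k\}$. We write $|A|$ for a cardinality, $a\wedge b$ for a minimum and $a_+$ for a positive part. The letter $c$ denotes positive absolute constants which may change from line to line. Numbered constants are fixed.

Besides $\|\widehat f-f\|_2^2$, we use the losses
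\[
H^2(\widehat f,f)=\sum_{x\in\I}\Big(\sqrt{\widehat f(x)}-\sqrt{f(x)}\Big)^2,
\qquad
\chi^2(\widehat f,f)=\sum_{x\in\I}\frac{(\widehat f(x)-f(x))^2}{\widehat f(x)} .
\]
All three are sums over the pixels, not averages. The normalized square error $\chi^2$ dominates both $H^2$ and the Kullback--Leibler divergence $\sum (f\ln(f/\widehat f)-f+\widehat f)$.

\subsection{Collage images}

A \emph{seam} is a finite set $\mathbf S\subset\Z^2$ which is connected when diagonal neighbours count as adjacent. For horizontal and vertical adjacency, its complement has one infinite component, the \emph{exterior}. The finite components are the \emph{pieces}.

\begin{definition}
A function $\widetilde g:\Z^2\to[0,\infty)$ is a collage with seam $\mathbf S$ if it vanishes on the exterior and there is a map $\pi$ from the union of the pieces to $\Z^2$ such that:
\begin{enumerate}
\item[(i)] on each piece, $\pi$ is a translation composed with one of the eight symmetries of the square;
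\item[(ii)] $\widetilde g(\pi(x))=\widetilde g(x)$ for every $x$ in a piece;
\item[(iii)] from every starting point, the iterates of $\pi$ reach $\mathbf S$ or the exterior.
\end{enumerate}
For $P\ge N$, the class $\mathcal C(P)$ consists of the restrictions to $\I$ of the collages with $|\mathbf S|\le P$.
\end{definition}

The values on the seam and the shapes of the pieces are arbitrary. A piece may overlap its own source. The seam may leave $\I$, so that material can be prepared outside the frame. Here are some examples.

\begin{itemize}
\item For a piecewise constant image, take a seam containing every pixel with a neighbour of a different value, and let $\pi(x)=x-(1,0)$. The edges may be rough.
\item An image with an arbitrary $a\times a$ motif repeated periodically belongs to $\mathcal C(a^2+5N)$; see Section \ref{p:1}.
\item Several such textures can be prepared beside the frame and pasted into regions of any shape. The seam sizes add up.
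\item Copies of copies give aperiodic hierarchical textures; see Section \ref{p:4}.
\end{itemize}

Every image belongs to $\mathcal C(n)$, so $P$ measures a degree of self-similarity.

\subsection{Oracle estimator}

Following Donoho and Johnstone (1994 \cite{DJ}), we first consider an estimator which is given information about the unknown image. Suppose that $\mathbf S$ and $\pi$ are known. The \emph{origin} of a pixel is the first of its iterates, starting with the pixel itself, which lies in $\mathbf S$ or in the exterior. Let $f^*(x)$ be the mean of $Y$ over the pixels of $\I$ with the same origin as $x$. This is a non-local mean with ideal weights.

\begin{theorem}\label{t:1}
(a) If $f\in\mathcal C(P)$, then $\E H^2(f^*,f)\le P$.

(b) Let $10N\le P\le n$ and $0<\Gamma\le n$. Every estimator $\widehat f\ge0$ satisfies
\[
\sup_f\E H^2(\widehat f,f)\ge c\,(P\wedge\Gamma n),\qquad
\sup_f\E\|\widehat f-f\|_2^2\ge c\,\Gamma\,(P\wedge\Gamma n),
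\]
where the suprema are over $f\in\mathcal C(P)$ with $f\le\Gamma$.
\end{theorem}

The proof is in Section \ref{p:1}. We now turn to imitating $f^*$ from the counts alone.

\section{The non-local collage filter}\label{s:filter}

\subsection{Construction of the filter}

Let $c_1,c_2$ be large absolute constants, chosen in Section \ref{s:proofs}. The spatial scales are given by
\[
J=\big\lceil\sqrt{\log_2N}\,\big\rceil,\qquad b=2^J,\qquad k_j=b^{J-j}\quad(0\le j\le J),
\]
so that $b\ge4$, $N\le k_0\le b^2N$ and $k_J=1$. The intensity levels are given by
\[
\rho=c_1^J,\qquad\theta_i=n^3\rho^{-i}\quad(0\le i\le M),
\]
where $M$ is the first index with $\theta_M\le1/n$. Let $\ell$ be the smallest odd integer above $c_2\ln n$, and put
\[
\kappa=\rho^{-2},\qquad\nu=25^J,\qquad T=M(2J\ell+1),\qquad\lambda=b(\nu T)^2/\kappa .
\]
The numbers $b,\rho,\nu,\ell,M,T,\lambda$ are all at most $e^{c\sqrt{\ln n}}$.

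\paragraph{Copies.} Send every photon to one of $T$ images, uniformly and independently, and multiply these images by $T$. We obtain $T$ independent \emph{copies} $Z$. Each has independent pixels, with $\E Z(x)=f(x)$ and $\Var Z(x)=Tf(x)$. A copy is \emph{fresh} if it has not yet been used.

For two copies, $(Z(x)-Z(y))(Z'(x)-Z'(y))$ is an unbiased estimator of $(f(x)-f(y))^2$. For $x\ne y$, its conditional mean given $Y$ is $(Y(x)-Y(y))^2-Y(x)-Y(y)$. This is the pixelwise form of the variance correction in \cite{JGL}.

\paragraph{Pilots.} A \emph{pilot of level $\theta$} is an image $q$ with values in $[0,\theta]$. A pixel with $q(y)=\theta$ is \emph{saturated}: the pilot asserts only that $f(y)\ge\theta$. Its error is accordingly
\begin{equation}\label{e:Delta}
\Delta_\theta(q)=\sum_y\delta(y),\qquad
\delta(y)=\begin{cases}(q(y)-f(y))^2,&q(y)<\theta,\\ (\theta-f(y))_+^2,&q(y)=\theta.\end{cases}
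\end{equation}
In both cases
\begin{equation}\label{e:trunc}
(q(y)-f(y)\wedge\theta)^2\le\delta(y).
\end{equation}

\paragraph{Groups.} A \emph{group} $G$ is a finite list of points of $\Z^2$, its \emph{members}. Repeated points count as different members. For every offset $u$ in a given window, the group also has a sublist $A_G(u)$ of members which are \emph{active} at $u$. The offset is \emph{open} if $A_G(u)$ is nonempty, and \emph{closed} otherwise. For an image $Z$ and an open offset, we put
\[
Z_G(u)=\frac1{|A_G(u)|}\sum_{x\in A_G(u)}Z(x+u).
\]
The translated group $G+v$ has the members $x+v$, and $x+v$ is active at $u$ when $x$ is active at $u+v$ in $G$.

\paragraph{One pass.} A pass turns a pilot $q$ of level $\theta$ into a pilot $q'$ of level $\theta/\rho$. It builds families $\G_0,\dots,\G_J$ of groups, where those of $\G_j$ have the window $\U_{3k_j}$. The family $\G_0$ has a single group with the single member $x_0=(1,1)$, active at $u$ when $q(x_0+u)<\theta$. For $j=1,\dots,J$, write $k=k_j$ and carry out the following round.

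\medskip\noindent\textbf{Step 1 (splitting).} Replace each $G\in\G_{j-1}$ by its \emph{children} $C=G+v$, where $v\in(2k\Z)^2\cap\U_{2bk}$, with the window $\U_{4k}$. Discard the children with $|C|<1/(\theta k)$.

\medskip\noindent\textbf{Step 2 (closing).} For each remaining child, draw a member $x_C$ uniformly. Empty $A_C(u)$ at every offset where $x_C$ is inactive or fewer than half of the members are active. Put $a_C(u)=q(x_C+u)$ at open offsets and $a_C(u)=\theta$ at closed offsets.

\medskip\noindent\textbf{Step 3 (comparison).} Children with the same value of $\lfloor\log_2|C|\rfloor$ form a \emph{class}. Let $C,C'$ be in the same class and let $s\in\U_k$. Denote by $\mathbf O$ the set of $u\in\U_{3k}$ such that $u+s$ is open in $C$ and $u$ is open in $C'$. The similarity function is
\begin{equation}\label{e:d}
d(C,s,C')=\sum_{u\in\mathbf O}\big(f_C(u+s)-f_{C'}(u)\big)^2
+\kappa\sum_{u\in\U_{3k}}\big(a_C(u+s)-a_{C'}(u)\big)^2 .
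\end{equation}
Only the first sum is unknown. Take $\ell$ pairs $(Z,Z')$ of fresh copies, the same for all triples of the round. Define $\widehat d$ by replacing the first sum with the positive part of the median of the $\ell$ numbers
\begin{equation}\label{e:stat}
\sum_{u\in\mathbf O}\big(Z_C(u+s)-Z_{C'}(u)\big)\big(Z'_C(u+s)-Z'_{C'}(u)\big).
\end{equation}

\noindent\textbf{Step 4 (merging).} Treat each class separately. For a nonempty set $\mathcal E$ of its children, called \emph{exemplars}, let
\[
\widehat D(\mathcal E)=\sum_C|C|\min_{C'\in\mathcal E,\ s\in\U_k}\widehat d(C,s,C'),
\]
where the sum runs over the class. Start with any one exemplar. Add the other children one at a time, each time choosing one which makes $\widehat D$ smallest. Among these nested sets, keep one minimizing $\widehat D(\mathcal E)+\lambda\theta k|\mathcal E|$, and assign each child $C$ to a minimizing pair $(s,C')$.

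For each exemplar $C'$ which is used, join the groups $C+s$ assigned to it into one group. Then empty its active lists at the offsets which are closed in $C'$. These groups form $\G_j$.

\medskip\noindent\textbf{Output.} Take one more fresh copy $Z$. If $y\in\I$ can be written as $x+u$ with $G\in\G_J$ and $x\in A_G(u)$, choose one such representation and put $q'(y)=Z_G(u)\wedge(\theta/\rho)$. Otherwise put $q'(y)=\theta/\rho$.

\paragraph{The estimator.} Starting from $q_0=0$ at level $\theta_0$, successive passes give pilots $q_1,\dots,q_{M-1}$. Put $q_M=\theta_M$ on $\I$. For $y\in\I$, let $i$ be the last index with $q_i(y)<\theta_i$, and define
\begin{equation}\label{e:fhat}
\widehat f(y)=\max\{q_i(y),\theta_{i+1}\}.
\end{equation}

\subsection{Convergence theorems of the filter}

Our main theorem covers collages, and also images which differ from a collage by a small relative error.

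\begin{theorem}\label{t:2}
Let $0\le f\le n$, $P\ge N$ and $g\in\mathcal C(P)$. Suppose that $|f-g|\le\eta f$ at every pixel, where $0\le\eta\le1/\rho$. Then the estimator \eqref{e:fhat} satisfies
\[
\E\chi^2(\widehat f,f)\le e^{c\sqrt{\ln n}}\big(P+\eta^2\|f\|_1\big).
\]
In particular, $\E\chi^2(\widehat f,f)\le e^{c\sqrt{\ln n}}P$ when $f\in\mathcal C(P)$.
\end{theorem}

The estimator does not depend on $P$, $g$ or $\eta$. By Theorem \ref{t:1}, it is minimax on $\{f\in\mathcal C(P):f\le n\}$ up to the factor $e^{c\sqrt{\ln n}}$, for both $\chi^2$ and $H^2$, whenever $10N\le P\le n$.

The bound can also be read as a photon budget. The expected number of photons is $\|f\|_1$. On $\mathcal C(P)$, the relative error $\E H^2/\|f\|_1$ tends to zero as soon as $\|f\|_1\ge n^\epsilon P$ for a fixed $\epsilon>0$. Theorem \ref{t:1} with $\Gamma=P/n$ shows that $P$ photons do not suffice.

In square loss, the same pilots give a guarantee with no structural assumption on the image.

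\begin{theorem}\label{t:3}
Let $1/n<\Gamma\le n$, and let $\widehat f_\Gamma=q_i$, where $i$ is the last index with $\theta_i\ge\Gamma$. For every image $f\le\Gamma$,
\[
\E\|\widehat f_\Gamma-f\|_2^2\le e^{c\sqrt{\ln n}}\inf_{P\ge N}\ \inf_{g\in\mathcal C(P)}\big\{\|f-g\|_2^2+\Gamma P\big\}.
\]
\end{theorem}

For $10N\le P\le n$ and $\Gamma\ge P/n$, the term $\Gamma P$ matches the lower bound of Theorem \ref{t:1}. Both theorems are proved in Section \ref{p:23}.

\section{Computation and comparison}\label{s:comp}

\subsection{Computational algorithm}

\noindent\rule{\textwidth}{.2pt}

\noindent\textbf{Algorithm}\quad Non-local collage filter

\noindent\rule{\textwidth}{.2pt}

Divide the photons into $T$ copies and set $q_0=0$.

For $i=0,\dots,M-2$ (from bright to faint):

\quad initialize $\G_0$ from $q_i$;

\quad for $j=1,\dots,J$ (from large to small patches), apply Steps 1--4;

\quad compute $q_{i+1}$ from the means over the groups of $\G_J$.

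Return \eqref{e:fhat}.

\noindent\rule{\textwidth}{.2pt}

\medskip
A group has at most $(2b+1)^2\le9b^2$ children, and merging preserves the total number of members. Hence there are never more than $(9b^2)^J=9^Jk_0^2=n^{1+o(1)}$ members. All windows and sets of shifts have at most $n^{1+o(1)}$ points. The number of arithmetic operations and random draws is therefore polynomial in $n$ and in the number of photons. The parameters are chosen for the proof, and we report no simulations.

\subsection{Comparison with linear and transform filters}

The next theorem shows that two classical families of filters cannot exploit the structure of collages.

\begin{theorem}\label{t:4}
Let $p,B\ge2$ be integers and $N=B^p$. Let $\mathcal F$ be the set of images in $\mathcal C(16BN)$ with values in $\{1,3\}$.

(a) Every affine function $\widetilde f$ of $Y$ satisfies $\sup_{f\in\mathcal F}\E\|\widetilde f-f\|_2^2\ge2n/3$.

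(b) For every orthonormal basis $(e_m)$ of $\mathbb R^\I$,
\[
\sup_{f\in\mathcal F}\ \inf_{t\in\mathbb R^n}\E\Big\|\sum_mt_m\langle Y,e_m\rangle e_m-f\Big\|_2^2\ge\frac{n}{16\cdot9^p}.
\]
\end{theorem}

The proof is in Section \ref{p:4}. In (b), the shrinkage coefficients may depend on the true image. For fixed $p$, both families thus have a constant error per pixel. On the same class, Theorem \ref{t:3} gives an error per pixel of at most $n^{-1/2+1/(2p)+o(1)}$.

\section{Conclusion}

For collages with a connected seam of $P\ge\sqrt n$ pixels and intensities in $[0,n]$, a polynomial-time non-local filter attains the worst-case risk of the ``Oracle'' up to a factor $n^{o(1)}$. It needs no smoothness and no lower bound on the intensity. The filter makes several passes, and we claim nothing of this kind for the one-pass Non-Local Means Filter.

We do not know whether $e^{c\sqrt{\ln n}}$ can be replaced by a power of $\ln n$. We have also not treated disconnected seams without paying to join them, or copies with an arbitrary change of illumination.

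\section{Appendix: Proofs of the main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:1}}\label{p:1}

(a) Suppose that $w$ pixels share an origin and have the intensity $\phi>0$. Their mean count $\overline Y$ satisfies
\[
w\,\E\big(\sqrt{\overline Y}-\sqrt\phi\big)^2\le w\,\E(\overline Y-\phi)^2/\phi=1 .
\]
Pixels of zero intensity contribute nothing, and at most $P$ origins have positive intensity.

(b) Consider an image which is periodic with period $a<N$ in both directions. Let $\mathbf S$ be the union of $\{1,\dots,a\}^2$, the border of $\I$, and the row of $\I$ with second coordinate $a$. There are at most two pieces. Translate the lower one by $(-a,0)$ and the upper one by $(0,-a)$. This shows that the image belongs to $\mathcal C(a^2+5N)$.

Take $a=\lfloor\sqrt{P/2}\rfloor$ and $t^2=1\wedge a^2/(\Gamma n)$. Give each pixel of the motif the value $\Gamma$ or $\Gamma(1-t)^2$, independently and with equal probabilities. A motif pixel occurs $w\le4n/a^2$ times. The two possible laws of its counts have Hellinger affinity $e^{-w\Gamma t^2/2}\ge e^{-2}$, so the integral of the minimum of their densities is at least $e^{-4}/2$.

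The two values of $\sqrt f$ differ by $\sqrt\Gamma\,t$, and those of $f$ differ by at least $\Gamma t$. At every pixel, the two Bayes risks are therefore at least $c\Gamma t^2$ and $c\Gamma^2t^2$. Summing over $\I$ and using $a^2\ge P/8$ gives the result. \qed

\subsection{Three lemmas}

The first lemma is the only place where the upper bounds use the definition of a collage.

\begin{lemma}\label{l:type}
Let $g\in\mathcal C(P)$ and $k\ge1$. The points of $\Z^2$ can be divided into at most $c(P/k+1)$ types so that, whenever $x$ and $x'$ have the same type, there is $s\in\U_k$ with
\[
g(x+s+u)=g(x'+u)\qquad\text{for all }u\in\U_{3k}.
\]
\end{lemma}

\begin{proof}
Divide $\Z^2$ into $k\times k$ cells, and let $\widetilde g$ be a collage whose restriction is $g$. The points $x$ for which $g$ vanishes on $x+\U_{4k}$ form one type, with $s=0$. Among the other points, suppose first that $x+\U_{4k}$ is not contained in $\I$. We take the cell of $x$ as its type and use $s=x'-x$. There are at most $c(N/k+1)$ such cells.

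Suppose now that $x+\U_{4k}\subset\I$. As long as this square lies in a piece, apply $\pi$ to it. The result is a square of the same size which carries the same values. By (iii), the process stops. The final square does not lie in the exterior, since its values are not all zero, so it meets $\mathbf S$. Hence
\[
g(x+u)=\widetilde g(z+Ou)\qquad(u\in\U_{4k})
\]
for some symmetry $O$ of the square and some $z$ within distance $4k$ of $\mathbf S$. The type of $x$ is the pair formed by $O$ and the cell of $z$. For two points of the same type, $s=O^{-1}(z'-z)$ has the required property.

Finally, the connected set $\mathbf S$ is visited by a walk of at most $2P$ steps. Cutting this walk into portions of $k$ steps shows that at most $c(P/k+1)$ cells come within distance $4k$ of $\mathbf S$.
\end{proof}

In the next two lemmas and in Section \ref{p:pass}, we fix a pass with input $q$ of level $\theta\ge1/n$, and write $\Delta=\Delta_\theta(q)$. We condition on the earlier passes, so $q$ is deterministic. From Step 2 onwards, ``child'' means a child which has not been discarded.

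\begin{lemma}\label{l:geom}
(a) In round $j$, each point $y$ lies in $x+\U_{4k_j}$ for at most $\nu$ members $x$ of all the children together. It lies in $x+\U_{3k_j}$ for at most $\nu$ members of all the groups of $\G_j$ together.

(b) If $x$ is active at $u$, then $q(x+u)<\theta$. In particular $(f(x+u)-\theta)_+^2\le\delta(x+u)$.

(c) At most $81b\,\theta^{-1}\sum_{j=0}^{J-1}k_j|\G_j|$ pixels of $\I$ lie in none of the squares $x+\U_2$, where $x$ is a member of a group of $\G_J$.
\end{lemma}

\begin{proof}
Let $k=k_j$. Since $b\ge4$, the squares $v+\U_{4k}$ of Step 1 are contained in the parent window $\U_{3bk}$. Each point belongs to at most $25$ of them. Moreover $s+\U_{3k}\subset\U_{4k}$ for $s\in\U_k$. Induction on $j$ gives (a), with $25^j$ in place of $\nu$.

Part (b) holds in $\G_0$. It is preserved by translations, by unions and by emptying active lists.

For (c), call a pixel covered at stage $j$ if it lies in $x+\U_{2k_j}$ for a member $x$ of a group of $\G_j$. All pixels are covered at stage $0$. A pixel covered at stage $j-1$ lies in $x+\U_k$ for a member $x$ of some child. Unless this child is discarded, the pixel is covered at stage $j$. At most $9b^2|\G_{j-1}|$ children are discarded, and each accounts for at most $|C|(2k+1)^2\le9k/\theta$ pixels. Summing over $j$ gives (c).
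\end{proof}

We need a variance bound for group means. Let $G$ be a child or a group of $\G_j$, let $Z$ be a fresh copy, and let $h$ be a real function on the open offsets. By Lemma \ref{l:geom}(a), each pixel occurs at most $\nu$ times in the sum $\sum_uh(u)Z_G(u)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{e:var}
\Var\sum_uh(u)Z_G(u)\le\nu T\sum_uh(u)^2\,\frac{f_G(u)}{|A_G(u)|}.
\end{equation}

For a child $C$ after Step 2, let $\|f_C\|_2$ be the Euclidean norm over its open offsets, and put
\[
\zeta_C=160\nu T\|f_C\|_2+(80\nu T)^2/|C| .
\]

\begin{lemma}\label{l:noise}
Condition on everything before Step 3 of round $j$. For each triple $(C,s,C')$, with probability at least $1-e^{-\ell/8}$,
\begin{equation}\label{e:good}
|\widehat d(C,s,C')-d(C,s,C')|\le\tfrac12d(C,s,C')+\zeta_C/|C| .
\end{equation}
Moreover,
\begin{equation}\label{e:zeta}
\sum_C\zeta_C\le c\lambda\theta k_{j-1}|\G_{j-1}|+2\kappa\nu\Delta .
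\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $(Z_C(u+s)-Z_{C'}(u))_{u\in\mathbf O}$. Put $r=\|\mu\|_2$, so that $r^2$ is the first sum in \eqref{e:d}. Let $\sigma$ be the Frobenius norm of $\Sigma$.

At an open offset at least half of the members are active, and $|C'|\ge|C|/2$. By \eqref{e:var}, $\Sigma$ is dominated, as a quadratic form, by the diagonal matrix with entries $8\nu T(f_C(u+s)+f_{C'}(u))/|C|$. Consequently
\[
\sigma\le\frac{8\nu T}{|C|}\big(2\|f_C\|_2+r\big).
\]
The statistic \eqref{e:stat} has mean $r^2$ and variance $2\mu^\top\Sigma\mu+\sigma^2\le2\sigma r^2+\sigma^2$. By Chebyshev's inequality, with probability at least $3/4$ its error is at most
\[
2r\sqrt{2\sigma}+2\sigma\le\frac{r^2}4+10\sigma\le\frac{r^2}2+\frac{\zeta_C}{|C|}.
\]
Hoeffding's inequality gives the stated probability for the median. Taking the positive part does not increase the error. This proves \eqref{e:good}.

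Let $k=k_j$ and $h_C=\|(f_C-\theta)_+\|_2$. The window has at most $81k^2$ points, so $\|f_C\|_2\le9k\theta+h_C$. Jensen's inequality and Lemma \ref{l:geom}(a),(b) give
\[
\sum_C|C|h_C^2\le2\sum_C\sum_u\sum_{x\in A_C(u)}\delta(x+u)\le2\nu\Delta .
\]
We also have
\[
160\nu Th_C\le\kappa|C|h_C^2+\frac{(80\nu T)^2}{\kappa|C|},
\]
and $1/|C|\le\theta k$ by Step 1. Therefore $\zeta_C\le\kappa|C|h_C^2+c(\nu T)^2\kappa^{-1}\theta k$. Summing over at most $9b^2|\G_{j-1}|$ children proves \eqref{e:zeta}.
\end{proof}

\subsection{The error after one pass}\label{p:pass}

The important point in the next result is the small factor $\kappa$ in front of the previous error.

\begin{proposition}\label{p:main}
There are absolute constants $c_2,c_3$ such that the following holds for every fixed $c_1\ge2$ and all large $n$. Let $1/n\le\theta\le n^3$, $P\ge N$ and $g\in\mathcal C(P)$, and put
\[
\Psi=\sum_{y:\,q(y)<\theta}(f(y)-g(y))^2+\sum_y\big(f(y)\wedge\theta-g(y)\wedge\theta\big)^2 .
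\]
Then the output of the pass satisfies
\[
\E\Delta_{\theta/\rho}(q')\le c_3^J\big(\kappa\Delta+\Psi+\lambda\ell^2\theta P\big).
\]
\end{proposition}

\begin{proof}
When an offset $u$ is fixed, write $f_x=f(x+u)$ and $q_x=q(x+u)$. For a group $G$ with active list $A=A_G(u)$, define $V_u(G)=F+\kappa(Q+R)$, where
\[
F=\min_\alpha\sum_{x\in A}(f_x-\alpha)^2,\qquad
Q=\min_\beta\sum_{x\in G}(q_x-\beta)^2,\qquad
R=\sum_{x\in G\setminus A}(\theta-q_x)^2 .
\]
Thus $F$ measures the bias of averaging, $Q$ the disagreement of the pilot within the group, and $R$ the cost of masking pixels which the pilot regards as faint. We follow the quantities
\[
V_j=\sum_{G\in\G_j}\sum_{u\in\U_{3k_j}}V_u(G),\qquad\Phi_j=V_j+\lambda\theta k_j|\G_j| .
\]
We have $V_0=0$ and $\Phi_0=\lambda\theta k_0\le\lambda b^2\theta P$.

There is an absolute constant $c_4\ge1$ such that, for large $n$, the following are always at most $n^{c_4}$: the number of members, the number of triples, $\Phi_j$, $\sum_C\zeta_C$, and $\sum_C|C|d$ for any assignment. Indeed $f$, $\theta$, the windows and the number of members are polynomially bounded, and all other parameters are $n^{o(1)}$. We fix $c_2=8(2c_4+1)$. Then each round has at most $\ell$ classes, and \eqref{e:good} holds for all its triples outside an event of probability at most $n^{-c_4-1}$.

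In parts 1--4 below, we fix a round $j$, write $k=k_j$, and condition on the preceding rounds.

\medskip\noindent\emph{1. Splitting and closing.} In this part and the next, $V_u(C)$, $A$, $F$, $Q$ and $R$ refer to the child before Step 2. Each offset of a parent is used by at most $25$ children, so
\begin{equation}\label{e:split}
\sum_C\sum_{u\in\U_{4k}}V_u(C)\le25V_{j-1}.
\end{equation}
With the active lists $A_C(u)$ obtained after Step 2, put
\[
W_u(C)=\sum_{x\in A_C(u)}(f_x-f_{x_C})^2
+\kappa\sum_{x\in C}(q_x-a_C(u))^2
+\kappa\sum_{x\in C\setminus A_C(u)}(\theta-q_x)^2 .
\]
We claim that, on averaging over $x_C$,
\begin{equation}\label{e:W}
\E W_u(C)\le12V_u(C).
\end{equation}
The first sum is empty unless $x_C\in A$. Its expectation is therefore at most
\[
\frac1{|C|}\sum_{x,x'\in A}(f_x-f_{x'})^2\le2F .
\]
If $u$ remains open, the other two sums add up to $\sum_{x\in C}(q_x-q_{x_C})^2+R$. This case contributes at most $2Q+R$ to their expectation.

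If $u$ is closed, they add up to $2Q+2|C|(\theta-\overline q)^2$, where $\overline q$ is the mean of $q_x$ over $C$. The probability of this case is at most $2|C\setminus A|/|C|$. Since
\[
|C\setminus A|(\theta-\overline q)^2\le2\sum_{x\in C\setminus A}\big((\theta-q_x)^2+(q_x-\overline q)^2\big)\le2R+2Q,
\]
it contributes at most $10Q+8R$. This proves \eqref{e:W}.

\medskip\noindent\emph{2. A good assignment exists.} Let $\overline g=g\wedge\theta$, and define
\[
\varepsilon_C=\sum_{u\text{ open in }C}\big(f_C(u)-g(x_C+u)\big)^2
+\kappa\sum_{u\in\U_{4k}}\big(a_C(u)-\overline g(x_C+u)\big)^2 .
\]
Put $\psi=(f-g)^2\mathbf 1_{\{q<\theta\}}+\kappa(q-\overline g)^2$. By \eqref{e:trunc}, $\sum_y\psi(y)\le2\Psi+2\kappa\Delta$.

At an open offset, $x_C$ is active and hence $q(x_C+u)<\theta$. Also $|C|\le2|A_C(u)|$, so Jensen's inequality gives
\[
|C|\big(f_C(u)-f_{x_C}\big)^2\le2W_u(C).
\]
At every offset,
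\[
\kappa|C|\big(a_C(u)-q_{x_C}\big)^2\le2W_u(C)+2\kappa\sum_{x\in C}(q_x-q_{x_C})^2,
\]
and the last term has expectation $4\kappa Q$. Insert $f_{x_C}$ and $q_{x_C}$ in the two sums defining $\varepsilon_C$. With \eqref{e:W}, we obtain
\[
\E\,|C|\varepsilon_C\le c\sum_{u\in\U_{4k}}V_u(C)+2\sum_{x\in C}\sum_{u\in\U_{4k}}\psi(x+u).
\]
By \eqref{e:split} and Lemma \ref{l:geom}(a),
\begin{equation}\label{e:eps}
\E\sum_C|C|\varepsilon_C\le cV_{j-1}+4\nu(\Psi+\kappa\Delta).
\end{equation}

Within each class, sort the children according to the type of $x_C$ in Lemma \ref{l:type}. For each type which occurs, take as exemplar a child $C'$ with the smallest $\varepsilon_{C'}$. This gives a set $\mathcal E^*$ of at most $c(P/k+1)$ exemplars for the class.

For a child $C$ of the same type as $C'$, Lemma \ref{l:type} provides a shift $s$ under which the two patches of $g$ coincide. Those of $\overline g$ then coincide too. It follows that
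\begin{equation}\label{e:orc}
d(C,s,C')\le2\varepsilon_C+2\varepsilon_{C'}\le4\varepsilon_C .
\end{equation}

\medskip\noindent\emph{3. The algorithm finds a comparable assignment.} Fix a class. For every nonempty $\mathcal E$,
\[
\widehat D(\mathcal E)-\widehat D(\mathcal E^*)\le\sum_{C'\in\mathcal E^*}\big(\widehat D(\mathcal E)-\widehat D(\mathcal E\cup\{C'\})\big),
\]
as can be checked for each child separately. Each greedy step thus multiplies $(\widehat D(\mathcal E)-\widehat D(\mathcal E^*))_+$ by at most $1-1/|\mathcal E^*|$. Hence one of the nested sets has at most $1+\ell|\mathcal E^*|$ elements and a value of $\widehat D$ at most
\[
\widehat D(\mathcal E^*)+e^{-\ell}\widehat D(\mathcal E_1),
\]
where $\mathcal E_1$ is the initial set. This remains true if the class is exhausted earlier.

Suppose that \eqref{e:good} holds for all triples. The remainders $e^{-\ell}\widehat D(\mathcal E_1)$ then add up to at most $1/n\le\theta$. Let $d_C$ be the true value of $d$ for the pair assigned to $C$ in Step 4. Apply \eqref{e:good} to the chosen assignment and to the one in \eqref{e:orc}, and sum over at most $\ell$ classes. Since $k\le b^2P$, we get
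\begin{equation}\label{e:greedy}
\sum_C|C|d_C+\lambda\theta k|\G_j|
\le12\sum_C|C|\varepsilon_C+4\sum_C\zeta_C+c\lambda\ell^2b^2\theta P .
\end{equation}

\medskip\noindent\emph{4. Merging.} Let $G\in\G_j$ have the exemplar $C'$, and fix $u\in\U_{3k}$. We bound the minima in $V_u(G)$ by taking $\beta=a_{C'}(u)$ and, if $u$ is open in $C'$, $\alpha=f_{C'}(u)$. Consider the contribution of one assigned group $C+s$.

Suppose first that $u$ is open in $C'$. If $u\in\mathbf O$, the contribution to $F$ is at most the first sum of $W_{u+s}(C)$ plus $|C|(f_C(u+s)-f_{C'}(u))^2$; otherwise it is zero. The contribution to $R$ is the third sum of $W_{u+s}(C)$. The contribution to $Q$ is at most
\begin{equation}\label{e:Qc}
2\sum_{x\in C}\big(q(x+s+u)-a_C(u+s)\big)^2+2|C|\big(a_C(u+s)-a_{C'}(u)\big)^2 .
\end{equation}
If $u$ is closed in $C'$, then $F=0$ and $\beta=\theta$. The contributions to $Q$ and $R$ are then both bounded by \eqref{e:Qc}. Summing in both cases gives
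\begin{equation}\label{e:merge}
V_j\le4\sum_C\Big(\sum_{u\in\U_{4k}}W_u(C)+|C|d_C\Big).
\end{equation}

We now combine \eqref{e:merge} with \eqref{e:zeta}, \eqref{e:split}, \eqref{e:W}, \eqref{e:eps} and \eqref{e:greedy}. The event where \eqref{e:good} fails contributes at most $1/n\le\theta$ to the expectation of $\Phi_j$. The result is
\[
\E(\Phi_j\mid\text{preceding rounds})\le c\,\Phi_{j-1}+c\nu(\kappa\Delta+\Psi)+c\lambda\ell^2b^2\theta P .
\]
The constant $c$ does not depend on $c_1$. Since $\nu=25^J$ and $b^2=4^J$, iteration yields
\begin{equation}\label{e:Phi}
\sum_{j=0}^J\E\Phi_j\le c^J\big(\kappa\Delta+\Psi+\lambda\ell^2\theta P\big).
\end{equation}

\medskip\noindent\emph{5. The output.} Condition on $\G_J$, and let $\theta'=\theta/\rho=\sqrt\kappa\,\theta$. There are three kinds of pixels.

First, suppose that $q'(y)=Z_G(u)\wedge\theta'$. The term of $y$ in $\Delta_{\theta'}(q')$ is at most $(Z_G(u)-f(y))^2$. By the bias-variance decomposition and \eqref{e:var}, the expected total for these pixels is at most
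\[
V_J+\nu T\sum_{G\in\G_J}\ \sum_{u\text{ open in }G}f_G(u).
\]
A nonempty list $A=A_G(u)$ contains the active list of a child of the last round. As $k_J=1$, this implies $|A|\ge1/(2\theta)$. By Jensen's inequality and Lemma \ref{l:geom}(b),
\[
\nu Tf_G(u)\le\nu T\theta+\frac{(\nu T)^2}{4\kappa|A|}+\kappa|A|(f_G(u)-\theta)_+^2
\le\lambda\theta+\kappa\sum_{x\in A}\delta(x+u).
\]
Each group has $49$ offsets. The expected total is therefore at most $49\Phi_J+\kappa\nu\Delta$.

Secondly, suppose that $y$ is not of the first kind, but that $y=x+u$ for a member $x$ of a group of $\G_J$ and some $u\in\U_2$. Then $x$ is inactive at $u$, so $\kappa(\theta-q(y))^2$ is a term of $V_J$. By \eqref{e:trunc},
\[
(\theta'-f(y))_+^2\le\kappa(\theta-f(y))_+^2\le2\kappa(\theta-q(y))^2+2\kappa\delta(y).
\]
These pixels contribute at most $2V_J+2\kappa\Delta$.

Thirdly, each remaining pixel contributes at most $\kappa\theta^2$. By Lemma \ref{l:geom}(c) and $\lambda\ge b$, their total is at most $81\sum_{j<J}\Phi_j$.

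Adding the three bounds and using \eqref{e:Phi} proves the proposition.
\end{proof}

\subsection{Proofs of Theorems \ref{t:2} and \ref{t:3}}\label{p:23}

We may assume that $c_3\ge1$. Fix $c_1=10c_3$, so that
\begin{equation}\label{e:contr}
5c_3^J\kappa\le\frac1{2\rho}.
\end{equation}
We may also assume that $n$ is large. For bounded $n$, both theorems follow by increasing $c$, because $1/(\rho n)\le\widehat f\le n^3$ and $0\le\widehat f_\Gamma\le\rho\Gamma$.

Write $\Delta_i=\Delta_{\theta_i}(q_i)$, with terms $\delta_i(y)$, and put $L=4c_3^J\lambda\ell^2$. Note that $\Delta_0=\|f\|_2^2\le n^3=\theta_0$.

\begin{proof}[Proof of Theorem \ref{t:2}]
We first bound $\Psi$ for a pass with input $q$ of level $\theta$. If $f(y)\le2\theta$, then
\[
(f(y)-g(y))^2\le2\eta^2\theta f(y).
\]
If $f(y)>2\theta$, then $g(y)\ge\theta$, since $\eta\le1/2$. Such a pixel contributes nothing to the second sum in $\Psi$. If moreover $q(y)<\theta$, then
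\[
(f(y)-g(y))^2\le\eta^2f(y)^2\le4\eta^2\delta(y).
\]
As $\eta^2\le\kappa$, it follows that $\Psi\le4\kappa\Delta+4\eta^2\theta\|f\|_1$.

Let $P'=P+\eta^2\|f\|_1$. Proposition \ref{p:main} and \eqref{e:contr} give
\[
\E\Delta_{i+1}\le\frac{\E\Delta_i}{2\rho}+L\theta_iP'\qquad(0\le i\le M-2).
\]
By induction,
\begin{equation}\label{e:levels}
\E\Delta_i\le2\rho L\theta_iP'
\end{equation}
for $i\le M-1$. This also holds for $i=M$, because $\Delta_M\le n\theta_M^2\le\theta_M$.

Fix a pixel $y$, and let $i$ be its index in \eqref{e:fhat}. Then $q_i(y)<\theta_i$ and $q_{i+1}(y)=\theta_{i+1}$. We claim that
\[
(\widehat f(y)-f(y))^2\le\delta_i(y)+\delta_{i+1}(y).
\]
If $q_i(y)\ge\theta_{i+1}$, the left side equals $\delta_i(y)$. Otherwise $\widehat f(y)=\theta_{i+1}$. The left side then equals $\delta_{i+1}(y)$ when $f(y)\le\theta_{i+1}$, and is at most $\delta_i(y)$ when $f(y)>\theta_{i+1}$.

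Since $\widehat f(y)\ge\theta_{i+1}$, the claim and \eqref{e:levels} imply
\[
\E\chi^2(\widehat f,f)\le\sum_{i=0}^{M-1}\frac{\E\Delta_i+\E\Delta_{i+1}}{\theta_{i+1}}
\le4M\rho^2LP'\le e^{c\sqrt{\ln n}}P'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:3}]
Let $P\ge N$ and $g\in\mathcal C(P)$. In every pass, $\Psi\le2\|f-g\|_2^2$. Proposition \ref{p:main} and \eqref{e:contr} give
\[
\E\Delta_{i+1}\le\frac{\E\Delta_i}{2\rho}+L\theta_iP+L\|f-g\|_2^2 .
\]
Hence $\E\Delta_i\le2\rho L\theta_iP+2L\|f-g\|_2^2$ for $i\le M-1$.

Let $i$ be the index in the theorem. Since $\Gamma>1/n$, we have $i\le M-1$ and $\theta_i<\rho\Gamma$. Since $f\le\theta_i$, we also have $\Delta_i=\|q_i-f\|_2^2$. The theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:4}}\label{p:4}

Identify a square of side $B^i$ with $\{0,\dots,B^i-1\}^2$. Let $x_1,\dots,x_i\in\{0,\dots,B-1\}^2$ be the pairs of base $B$ digits of the coordinates of $x$, least significant first. Take independent uniform signs $\xi_l(a)$, for $1\le l\le p$ and $a\in\{0,\dots,B-1\}^2$, and put
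\[
X_i(x)=\prod_{l=1}^i\xi_l(x_l),\qquad f=2+X_p .
\]

We check that $f\in\mathcal F$. Place the $2p$ squares carrying $2\pm X_i$, $1\le i\le p$, side by side on a common base line, with $2+X_p$ occupying $\I$. Divide each square of level $i$ into $B^2$ blocks of side $B^{i-1}$. The borders of all these blocks form a connected seam with at most $\sum_{i\le p}8B^{i+1}\le16BN$ pixels. Each piece is the interior of a block, and is a translate of the interior of one of the two squares of the preceding level. So this is a collage.

(a) Distinct pixels correspond to distinct products of signs. Thus $X_p$ has mean zero and identity covariance. The noise $Y-f$ has mean zero, is uncorrelated with $X_p$, and has twice the identity as its covariance. The best affine predictor of $f$ therefore has error $2/3$ at each pixel, on average over the signs.

(b) Let $\beta_m=\langle f,e_m\rangle$. Given $f$, the variance $\sigma_m^2$ of $\langle Y,e_m\rangle$ is at least $1$. The infimum over $t$ equals
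\[
\sum_m\frac{\beta_m^2\sigma_m^2}{\beta_m^2+\sigma_m^2}\ge\frac12\sum_m(\beta_m^2\wedge1).
\]
Each $\beta_m$ is a polynomial of degree at most $p$ in independent uniform signs, and $\E\beta_m^2\ge1$. Bonami's lemma \cite[Chapter 9]{OD} states that such a polynomial satisfies $\E\beta_m^4\le9^p(\E\beta_m^2)^2$. By the Paley--Zygmund inequality, $\mathbb P(\beta_m^2\ge1/2)\ge9^{-p}/4$. Averaging over the signs gives the result. \qed

\end{document}
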